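# The Cost of Reaching Newton's Sphere of Convergence on the Barrier System from Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

For a nondegenerate inequality constrained problem with barrier parameter $\mu$, Villalobos, Tapia, and Zhang proved that the sphere of convergence of Newton's method has radius of order $\mu$ on the barrier system, and radius bounded away from zero on the equivalent primal-dual system. We ask how much of this gap can be closed by an arbitrary deterministic method that evaluates only the barrier function for the given $\mu$, its derivatives up to a fixed order, and the signs of the constraints. We count the evaluations needed to come within $O(\mu)$ of the barrier minimizer, in the worst case over uniformly nondegenerate problems of fixed size.

For data with $k\ge3$ bounded derivatives and a strictly feasible start within distance $\mu^\sigma$, the optimal count is $\Theta(\log(1/\mu))$ if $\sigma<1/k$, $\Theta(\log\log(1/\mu))$ if $\sigma=1/k$, and bounded if $\sigma>1/k$. From a small fixed ball it is $\Theta(\log(1/\mu))$ for such data, $\Theta(\sqrt{\log(1/\mu)})$ for uniformly analytic data, and $O(\log\log(1/\mu))$ for polynomial objectives of bounded degree. On the primal-dual system, $O(\log\log(1/\mu))$ evaluations suffice in all these cases.

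**Key words.** Logarithmic barrier function; primal-dual method; equivalent systems; sphere of convergence; oracle complexity

## 1 Introduction

The central trajectory of a nonlinear program can be described by two systems of equations. The *barrier system* says that the gradient of the logarithmic barrier function vanishes. The *perturbed system* consists of the optimality conditions with each complementarity product set equal to $\mu$. The systems describe the same points, but an equation solver can behave very differently on them.

S. J. Wright [12] showed that Newton's method on the barrier system converges from a ball of radius of order $\mu^\sigma$ for every $\sigma>1$. Villalobos, Tapia, and Zhang [11] proved that the exact order is $\mu$, and that the radius for the perturbed system stays bounded away from zero. Their upper bound holds because the barrier system is undefined on the boundary of the feasible set. It leaves open what another solver could do from strictly feasible points farther away.

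There is reason to expect some gain. Murray and M. H. Wright [6] designed line searches that model the logarithmic singularity, and S. J. Wright and Jarre [13] found that barrier methods behave better when the objective is linear. More recently, Hinder and Ye [5] and Hamad and Hinder [4] bounded the iteration counts of particular barrier methods with fixed $\mu$ by powers of $1/\mu$. The paper [5] also gives a lower bound for gradient descent with a constant step. Dvurechensky and Nesterov [2] improved on the damped Newton bound for self-concordant functions. Each of these results concerns a specified method. We know of no earlier result that determines the local cost of the barrier system over all methods.

In this paper we determine that cost in the evaluation model of Section 3. The method is deterministic, $\mu$ is fixed, and the problem is accessible only through the barrier function, its derivatives, and the signs of the constraints. The task is to come within $O(\mu)$ of the barrier minimizer, which is the scale of Newton's sphere. With $\Lambda=\log(1/\mu)$, the worst-case numbers of evaluations over the uniformly nondegenerate classes of Section 2.3 are as follows.

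| Data | Starting radius | Barrier system, best method | Perturbed system, Newton |
|---|---|---|---|
| $k$ bounded derivatives | $\mu^\sigma$, $\sigma>1/k$ | $O(1)$ | $O(1)$ |
| $k$ bounded derivatives | $\mu^{1/k}$ | $\Theta(\log\Lambda)$ | $O(1)$ |
| $k$ bounded derivatives | $\mu^\sigma$, $0<\sigma<1/k$ | $\Theta(\Lambda)$ | $O(1)$ |
| $k$ bounded derivatives | small, fixed | $\Theta(\Lambda)$ | $O(\log\Lambda)$ |
| analytic | small, fixed | $\Theta(\sqrt\Lambda)$ | $O(\log\Lambda)$ |
| polynomial objective | small, fixed | $O(\log\Lambda)$ | $O(\log\Lambda)$ |

The third column is our contribution. The fourth follows readily from [11]. The smoothness assumed in [11] is the case $k=3$. For that class, a bounded number of preliminary evaluations lowers the exponent of the admissible starting radius from $1$ to any number above $1/3$, and no bounded number lowers it to $1/3$. The methods behind our upper bounds serve to show that the lower bounds are sharp. They use exact arithmetic and unrestricted computation between evaluations.

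We borrow several techniques. The lower bounds use resisting oracles [7], as in the root-finding bounds of Sikorski [9] and of Brent, Winograd, and Wolfe [1]. The upper bounds use interpolatory algorithms in the sense of [10]. Fitting the singularity along a line goes back to barrier line searches [6], and geometrically clustered nodes are familiar from Newman's work on rational approximation [8].

Section 2 introduces the systems and the problem classes, and Section 3 defines the cost. Section 4 contains the proofs. Section 5 gives an example and discusses the limits of the model, and Section 6 concludes.

## 2 Background

### 2.1 Optimality Conditions

Fix $n,m\ge1$ and a bounded open convex set $\Omega\subset\mathbb R^n$. For $f:\Omega\to\mathbb R$ and $g:\Omega\to\mathbb R^m$, consider

$$\text{minimize } f(x)\quad\text{subject to } g(x)\ge0. \tag{1}$$

The Lagrangian is $\ell(x,z)=f(x)-z^Tg(x)$. Each problem comes with a designated Karush-Kuhn-Tucker (KKT) pair $(x^*,z^*)$, whose active set $\mathcal B=\{i:g_i(x^*)=0\}$ is assumed nonempty. Norms are Euclidean unless marked otherwise, and $B(x,r)$ is the closed ball of radius $r$ about $x$.

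**Nondegeneracy Assumption (with constant $L$)** The following hold.

1. $B(x^*,1/L)\subset\Omega$, and $z_i^*+g_i(x^*)\ge1/L$ for all $i$.
2. $\|\sum_{i\in\mathcal B}y_i\nabla g_i(x^*)\|\ge\|y\|/L$ for all $y\in\mathbb R^{\mathcal B}$.
3. $\eta^T\nabla_x^2\ell(x^*,z^*)\eta\ge\|\eta\|^2/L$ whenever $\nabla g_i(x^*)^T\eta=0$ for all $i\in\mathcal B$.

These are quantitative forms of the strict complementarity, regularity, and second-order conditions used in [11].

### 2.2 The Two Systems

Wherever no constraint vanishes, put

$$\beta(x)=f(x)-\mu\sum_{i=1}^m\log|g_i(x)|.$$

The barrier system and the perturbed system are

$$F_B(x)\equiv\nabla\beta(x)=\nabla f(x)-\mu\sum_{i=1}^m\frac{\nabla g_i(x)}{g_i(x)}=0, \tag{2}$$

$$F_P(x,z)\equiv\begin{bmatrix}\nabla_x\ell(x,z)\\ \operatorname{diag}(z)g(x)-\mu e\end{bmatrix}=0, \tag{3}$$

where $e$ is the vector of ones. For small $\mu>0$ they have solutions $x_\mu^*$ and $(x_\mu^*,z_\mu^*)$ near the designated pair, and $x_\mu^*$ is a local minimizer of $\beta$ [3].

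### 2.3 Problem Classes

For $k\ge3$, write $\|v\|_k\le L$ if the function $v$ and its derivatives of order at most $k-1$ are bounded by $L$, and the derivative of order $k-1$ is Lipschitz with constant $L$. We then say that $v$ has $k$ bounded derivatives. Each class below consists of problems that satisfy the nondegeneracy assumption with constant $L$.

- In $\mathcal C_k(L)$, we require $\|f\|_k\le L$ and $\|g_i\|_k\le L$ on $\Omega$.
- In $\mathcal C_\omega(L)$, the functions $f$ and $g_i$ extend holomorphically, with modulus at most $L$, to the complex $1/L$-neighborhood of $\Omega$.
- $\mathcal P_k(L)$ consists of the problems in $\mathcal C_3(L)$ whose objective is a polynomial of degree less than $k$.

All three are contained in $\mathcal C_3(L')$ for some $L'$. We fix $L\ge2$ so large that the class under discussion is nonempty even with constant $L/2$, and we usually omit $L$ from the notation.

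## 3 Cost of Reaching the Sphere of Convergence

Theorem 4.1 of [11] states that, for a nondegenerate problem with twice Lipschitz continuously differentiable data and small $\mu$, Newton's sphere of convergence for (2) has radius between $K_1\mu$ and $K_2\mu$, with constants $K_1,K_2>0$. We therefore take $B(x_\mu^*,K\mu)$ as the target, where $K>0$ is any fixed number. We also fix any integer $p\ge1$.

**Definition** An *evaluation* at $x\in\Omega$ returns the signs of $g_1(x),\dots,g_m(x)$. If none is zero, it also returns $\beta(x)$ and all derivatives of $\beta$ of order at most $p$ that exist at $x$. A *method* is a deterministic rule that chooses each evaluation point, and finally an output, from the class, the numbers $\mu$ and $r$, the starting point $x^0$, and the earlier answers.

**Definition** The *cost* $N_{\mathcal C}(r,\mu)$ is the least $N$ for which some method has the following property. For every problem in $\mathcal C$ and every strictly feasible $x^0\in B(x_\mu^*,r)$, it outputs a point of $B(x_\mu^*,K\mu)$ after at most $N$ evaluations.

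This definition covers Newton, secant, Halley, and tensor methods applied to $\beta$, with any line search or trust region. A method may have unlimited memory and may evaluate at infeasible points.

## 4 Theory for the Cost of Reaching the Sphere

Throughout, $\mu$ is sufficiently small and $\Lambda=\log(1/\mu)$. The positive constants $C,c$, and those implied by $O(\cdot)$ and $\Theta(\cdot)$, may depend on $n,m,\Omega,L,k,p,K$. They may also depend on $\sigma$ or $r$ where that quantity is declared fixed. They are uniform over the class and independent of $\mu$.

### 4.1 Preliminaries

We first record the standard local theory in uniform form.

**Lemma 4.1.1** *There are $\rho,C>0$ such that every problem in $\mathcal C_3$ has the following properties.*

*(i) System (3) has a solution $(x_\mu^*,z_\mu^*)$ within $C\mu$ of $(x^*,z^*)$, with $g(x_\mu^*)>0$ and $z_\mu^*>0$.*

*(ii) If $\|x-x^*\|\le\rho$ and $\|F_P(x,z)\|\le\rho$, then $\|(x,z)-(x_\mu^*,z_\mu^*)\|\le C\|F_P(x,z)\|$.*

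**Proof** Nondegeneracy makes $F_P'(x^*,z^*)$ nonsingular [3]. The values and derivatives allowed at $(x^*,z^*)$ form a compact set, so the inverse is uniformly bounded. Moreover, $F_P'$ is uniformly Lipschitz near this point, and $\|F_P(x^*,z^*)\|=\sqrt m\,\mu$.

The inverse function theorem gives a ball $W$ of uniform radius about $(x^*,z^*)$ on which $F_P$ is bi-Lipschitz and $(F_P')^{-1}$ is bounded. It also gives a zero within $C\mu$ of the center. At that zero, strict complementarity makes one factor of each product $z_ig_i=\mu$ positive, so both are positive. This proves (i).

In (ii), the complementarity rows give $z_i=O(\rho+\mu)$ for $i\notin\mathcal B$. The gradient rows and regularity then give $z_i-z_i^*=O(\rho+\mu)$ for $i\in\mathcal B$. For small $\rho$ we have $(x,z)\in W$, and the estimate follows. □

The hard problems will be small perturbations of an arbitrary *base problem* $(f,g)$ in $\mathcal C_k(L/2)$ or $\mathcal C_\omega(L/2)$. Number its constraints so that $1\in\mathcal B$, and let $x^0$ be its barrier minimizer. For $t\in\mathbb R$ and a smooth function $\phi$ on $[-L,L]$, define

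$$P(t,\phi):\qquad\text{minimize } f+\phi(g_1)\quad\text{subject to } g_1-t\ge0,\quad g_i\ge0\ \ (i\ge2).$$

With $\beta_0=f-\mu\sum_{i\ge2}\log|g_i|$, the barrier function of this problem is

$$\beta_0(x)+\big[\phi(s)-\mu\log|s-t|\big]_{s=g_1(x)}. \tag{4}$$

For $\mathcal C_k$, let $\|\phi\|$ mean $\|\phi\|_k$ on $[-L,L]$. For $\mathcal C_\omega$, let $\phi$ be a real polynomial and let $\|\phi\|$ be its maximum modulus on the complex disc $|s|\le L$.

**Lemma 4.1.2** *For every sufficiently small $c_0>0$ the following holds. Let $\sqrt\mu\le r\le1$, and call $(t,\phi)$ admissible if $-c_0r\le t\le0$ and $\|\phi\|\le c_0$.*

*(i) If $(t,\phi)$ is admissible, then $P(t,\phi)$ belongs to the class with constant $L$. The point $x^0$ is strictly feasible for it and lies within $r$ of its barrier minimizer.*

*(ii) If $(t,\phi)$ and $(\tilde t,\tilde\phi)$ are admissible and $|t-\tilde t|\ge\sqrt\mu$, then no point lies within $K\mu$ of both barrier minimizers.*

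**Proof** By the implicit function theorem, $P(t,0)$ has a KKT pair within $C|t|$ of $(x^*,z^*)$, with the same active set. Its primal part $x(t)$ satisfies $g_1(x(t))=t$.

Adding $\phi(g_1)$ to the objective leaves $x(t)$ a KKT point. It raises the first multiplier by $\phi'(t)$. It changes the Hessian of the Lagrangian by $\phi''(t)\nabla g_1\nabla g_1^T$, which vanishes on the tangent space. The norms of the data change by $O(c_0)$. Hence $P(t,\phi)$ is in the class when $c_0$ is small.

By Lemma 4.1.1, its barrier minimizer is $x(t)+O(\mu)$, which is within $Cc_0r+C\mu\le r$ of $x^0$. Since $t\le0$, the point $x^0$ is strictly feasible. Finally, $g_1$ takes the values $t+O(\mu)$ and $\tilde t+O(\mu)$ at the two minimizers in (ii). They are therefore at least $c\sqrt\mu>2K\mu$ apart. □

### 4.2 Barrier System: Lower Bounds

Formula (4) shows that a change in the objective can cancel the barrier term at the points a method examines. The method then learns the position of the constraint only from signs.

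**Lemma 4.2.3** *(i) For $\sqrt\mu\le r\le1$,*

$$N_{\mathcal C_k}(r,\mu)\ge\log_2\big(r/\mu^{1/k}\big)-C.$$

*(ii) For fixed $r\in(0,1]$, we have $N_{\mathcal C_\omega}(r,\mu)\ge c\sqrt\Lambda$.*

**Proof** Consider a method that succeeds with $N$ evaluations, and start it at $x^0$. Put $I_0=(-c_0r,0)$. When the method evaluates at $x^j$, let $s_j=g_1(x^j)$, and let $I_j$ be a longest component of $I_{j-1}\setminus\{s_j\}$. Report the sign that $s_j-t$ has for all $t\in I_j$, and the signs of $g_2(x^j),\dots,g_m(x^j)$. If none is zero, report the value and derivatives of $\beta_0$ at $x^j$.

Put $d=c_0r2^{-N}/3$. The interval $I_N$ has length at least $3d$ and contains no $s_j$. It therefore contains two points at distance $d$ from each other and at distance at least $d$ from every $s_j$.

For either point $t$, we construct $\phi$ so that $P(t,\phi)$ gives all the reported answers. By (4), it suffices that $\phi(s)-\mu\log|s-t|$ vanish near each $s_j$. In the analytic case, it suffices that this function and its first $p$ derivatives vanish at each $s_j$. Both problems then lead to the same output. By Lemma 4.1.2, this is impossible if $d\ge\sqrt\mu$ and both functions $\phi$ have norm at most $c_0$.

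(i) Fix a smooth function $S$ on $\mathbb R$ with $S(u)=\log|u|$ for $|u|\ge1/2$, and take

$$\phi(s)=\mu\log d+\mu S\big((s-t)/d\big).$$

This equals $\mu\log|s-t|$ for $|s-t|\ge d/2$, and $\|\phi\|_k\le C\mu/d^k$. Success thus requires $d<\sqrt\mu$ or $C\mu/d^k>c_0$. In either case $d\le C\mu^{1/k}$, which proves (i).

(ii) Let $\phi$ be the Hermite interpolant of $\mu\log|s-t|$ on the $J=(p+1)N$ nodes obtained by repeating each $s_j$ exactly $p+1$ times. If $N=0$, take $\phi=0$.

The function $\log|s-t|$ extends holomorphically to each of the half-planes $\operatorname{Re}s>t$ and $\operatorname{Re}s<t$. Let $\Gamma$ consist of the boundaries of the complex $d/2$-neighborhoods of $[-L,t-d]$ and $[t+d,L]$. This contour has bounded length, encloses all nodes, and stays at distance at least $d/2$ from them. On $\Gamma$ the extension has modulus at most $C/d$.

By the contour formula for divided differences, the divided difference of $\log|s-t|$ on $j$ nodes has modulus at most $(C/d)(2/d)^j$. Newton's form of the interpolant gives

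$$\|\phi\|\le\mu\sum_{j=1}^J\frac Cd\Big(\frac2d\Big)^j(2L)^{j-1}\le\mu\Big(\frac Cd\Big)^{J+1}.$$

For fixed $r$ we have $\log(C/d)\le N+C$. Success therefore requires $N+C\ge\Lambda/2$ or $\big((p+1)N+1\big)(N+C)\ge\Lambda-C$. Either inequality implies (ii). □

At the radius $\mu^{1/k}$, part (i) gives nothing. There we hide a sequence of ever smaller displacements of the constraint.

**Lemma 4.2.4** *We have $N_{\mathcal C_k}(\mu^{1/k},\mu)\ge c\log\Lambda$.*

**Proof** Let $r=\mu^{1/k}$. Choose a small constant $\theta_0\le1/4$, and set $\theta_{j+1}=\theta_j^{k+2}$ and $d_j=r\theta_j$. Then $2d_{j+1}\le d_j/8$. Fix a smooth function $\chi$ with $\chi(u)=0$ for $|u|\le1/4$ and $\chi(u)=1$ for $|u|\ge1/2$.

A *move at level $j$* replaces $(t,\phi)$ by

$$t_+=t-2d_{j+1},\qquad\phi_+(s)=\phi(s)+\mu\,\chi\Big(\frac{s-t}{d_j}\Big)\log\Big(1+\frac{2d_{j+1}}{s-t}\Big),$$

where the added term is zero for $|s-t|\le d_j/4$. For $|s-t|\ge d_j/2$, the move changes neither the bracket in (4) nor the sign of the first constraint. Differentiation gives

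$$\|\phi_+-\phi\|_k\le C\mu\,d_{j+1}/d_j^{k+1}=C\theta_j.$$

If $\theta_0$ is small enough, every pair reached from $(0,0)$ by at most one move at each level is admissible.

Start the method at $x^0$, with $(t,\phi)=(0,0)$. After $j$ evaluations we maintain two properties: $P(t,\phi)$ gives all the answers so far, and $s_\nu=g_1(x^\nu)$ satisfies $|s_\nu-t|\ge d_j$ for $1\le\nu\le j$. At evaluation $j+1$, make a move at level $j$ if $|s_{j+1}-t|<d_{j+1}$, and otherwise keep the pair. Then answer according to the current problem. Both properties are preserved, because $d_j-2d_{j+1}\ge d_{j+1}$.

After $N$ evaluations, the current problem and its image under a move at level $N$ give the same answers. By Lemma 4.1.2, success requires $2d_{N+1}<\sqrt\mu$. Since $r\ge\mu^{1/3}$, this gives $(k+2)^{N+1}\log(1/\theta_0)\ge\Lambda/6$. □

### 4.3 Barrier System: Upper Bounds

The methods of this section use only two kinds of information: whether a point is strictly feasible and, if it is, the value of $F_B$ there. Call a problem in the class *consistent* if $x^0$ is a valid start for it and it agrees with all such information received so far. The true problem is always consistent, and the method knows the set of consistent problems. We choose evaluations that force their barrier minimizers together.

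We assume $\mu\le r\le\hat r$, where $\hat r$ is a small constant. The first step finds coordinates adapted to the active constraints. Write $a_i=\nabla g_i(x^*)/\|\nabla g_i(x^*)\|$ for $i\in\mathcal B$, and let $e_i$ be the $i$th coordinate vector.

**Lemma 4.3.5** *Fix $\delta>0$ and let $\hat r$ be small enough. After a bounded number of evaluations, a method can name an integer $q$ and a matrix $D$, with $D$ and $D^{-1}$ uniformly bounded, such that every consistent problem has exactly $q$ active constraints and, after renumbering, $\|D^Ta_i-e_i\|\le\delta/2$ for $i\le q$.*

**Proof** For a small constant $\varepsilon$, evaluate at $x^0+\varepsilon^2u$ for all $u$ in a finite $\varepsilon$-net of the unit sphere. Take $\hat r$ so small that $\|x^0-x^*\|\le\varepsilon^4$. The inactive constraints are positive at these points, and for $i\in\mathcal B$,

$$g_i(x^0+\varepsilon^2u)=\varepsilon^2\|\nabla g_i(x^*)\|\big(a_i^Tu+O(\varepsilon^2)\big).$$

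The point is therefore strictly feasible if $\min_i a_i^Tu>\varepsilon$, and infeasible if $\min_i a_i^Tu<-\varepsilon$.

We claim that, for any prescribed tolerance and small enough $\varepsilon$, two problems with the same answers have equally many active normals, and these can be matched within the tolerance. Otherwise, take counterexamples with $\varepsilon\to0$ and pass to a subsequence on which both families of normals converge. Each limit is linearly independent, by the nondegeneracy assumption, and the two limits differ as sets.

Each limit defines a cone $\{u:a_i^Tu\ge0\text{ for all }i\}$ with nonempty interior. A unit vector interior to one cone and outside the other would produce different answers at a nearby net point. Hence the cones coincide. The normals are the inward unit normals of the facets of this cone, so the two limits coincide, a contradiction.

Now choose one consistent problem. Complete its normals $a_1,\dots,a_q$ to a square matrix $A$ by an orthonormal basis of their orthogonal complement, and put $D=A^{-T}$. The claim gives the conclusion. □

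Take $\delta=1/(16\sqrt n)$. Use the columns of $D$ as coordinate directions, and divide each active constraint by the original norm of its gradient at $x^*$. Renumbering and positive scaling of constraints change neither $F_B$ nor feasibility. The change of coordinates is known to the method, and all constants change by bounded factors. We may thus assume that every consistent problem has $\mathcal B=\{1,\dots,q\}$ and satisfies

$$\|\nabla g_i(x)-e_i\|\le\delta\quad(i\le q),\qquad g_i(x)\ge c\quad(i>q) \tag{5}$$

on a ball of fixed radius about $x^0$.

The method now works in stages. A *stage at scale $h$*, where $\mu\le h\le r$, begins with a center that is within $h$ of the barrier minimizer of every consistent problem. Translate the center to the origin. For a suitable constant $C_0\ge1$ and $R=C_0h$, we have $|g_i(0)|\le R$ for $i\le q$. By (5),

$$|g_i(x)-x_i|\le2R\quad\text{on }Q=\{x:\|x\|_\infty\le10R\},\qquad i\le q. \tag{6}$$

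A *test line* for constraint $i\le q$ is a segment $y+te_i$, $|t|\le10R$, with $y_i=0$ and $y_j\in\{3R,4R,5R\}$ for $j\ne i$. There are $q3^{n-1}$ test lines in all. On such a line, $g_i$ has a unique zero $\tau\in[-2R,2R]$, and every other active constraint is at least $R$. Hence $y+te_i$ is strictly feasible exactly when $t>\tau$.

A *bracket* is a closed subinterval of $[-2R,2R]$ that contains $\tau$ for every consistent problem. One evaluation halves a bracket. The next two lemmas shrink it faster, using $v(t)=e_i^TF_B(y+te_i)$. In their proofs, $f$ and $g_j$ are restricted to the test line, so that $v=f'-\mu\sum_jg_j'/g_j$. A tilde marks quantities belonging to a second consistent problem.

**Lemma 4.3.6** *Let $M=1$ for $\mathcal C_k$ and $M=0$ for $\mathcal P_k$. There is a constant $C_1\ge1$ such that $k+2n-1$ evaluations reduce a bracket of length $w>0$ to one of length at most*

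$$C_1w\big(w+Mw^k/\mu\big).$$

**Proof** Let the bracket be $[t_0-w,t_0]$, and write $\tau=t_0-w\xi$ with $\xi\in[0,1]$. Evaluate at $t=t_0+wu$ for $k+2n-1$ equally spaced values $u\in[1,2]$. These points are strictly feasible and lie in $Q$.

For each active $j\ne i$, put $b_j=wg_j'(t_0)/g_j(t_0)$. Since $w\le4R$ and $g_j\ge R$, (5) gives $|b_j|\le1/4$. Taylor's theorem and $w^2/R\le4w$ give, for $u\in[1,2]$,

$$\frac{wg_i'(t)}{g_i(t)}=\frac1{u+\xi}+O(w),\qquad\frac{wg_j'(t)}{g_j(t)}=\frac{b_j}{1+b_ju}+O(w).$$

The corresponding terms for inactive constraints are $O(w)$. Also, $f'(t)$ differs from its Taylor polynomial of degree $k-2$ at $t_0$ by $O(Mw^{k-1})$. With $\varepsilon=w+Mw^k/\mu$, we obtain

$$-\frac w\mu\,v(t_0+wu)=T(u)+\frac{\Pi'(u)}{\Pi(u)}+O(\varepsilon),\qquad\Pi(u)=(u+\xi)\prod_{j\le q,\ j\ne i}(1+b_ju),$$

where $T$ is a polynomial of degree at most $k-2$.

For two problems that remain consistent, the polynomial

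$$E=(T-\tilde T)\Pi\tilde\Pi+\Pi'\tilde\Pi-\Pi\tilde\Pi'$$

is therefore $O(\varepsilon)$ at all the nodes. Its degree is at most $k+2n-2$, so Lagrange interpolation shows that it is $O(\varepsilon)$ on $[-1,0]$. At the root $-\xi$ of $\Pi$,

$$E(-\xi)=(\tilde\xi-\xi)\prod_{j\le q,\ j\ne i}(1-b_j\xi)(1-\tilde b_j\xi).$$

Every factor in the product is at least $3/4$. Thus $|\tau-\tilde\tau|\le Cw\varepsilon$. □

**Lemma 4.3.7** *For $\mathcal C_\omega$ and any integer $J\ge1$, a bracket of length at most*

$$C^J2^{-J^2/2}\big(1+R^J/\mu\big)$$

*can be found with $2J$ evaluations.*

**Proof** Bisect $J$ times, obtaining nested brackets $[\alpha_j-w_j,\alpha_j]$ with $w_j=4R2^{-j}$. Evaluate also at the distinct points $t_j=\alpha_j+w_j$, $1\le j\le J$. Then $|t_j|\le4R$, and $w_j\le t_j-\tau\le2w_j$ for every consistent problem.

Write

$$v(t)=f'(t)-\frac\mu{t-\tau}-\mu\psi(t),$$

where $\psi$ is the sum of the logarithmic derivatives of $g_i(t)/(t-\tau)$ and of the other constraints.

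Consider the complex disc $|t|\le8R$. For small $\hat r$, (5) and analyticity give $|g_i'-1|\le1/12$ there, and $|g_j'|\le1/12$ for active $j\ne i$. Hence $|g_i(t)/(t-\tau)|\ge11/12$ and $|g_j(t)|\ge R/3$, while the inactive constraints stay bounded away from zero. So $\psi$ is holomorphic and bounded by $C/R$ on this disc. By Cauchy's estimates, the divided differences of $f'$ and $\psi$ on $t_1,\dots,t_J$ have moduli at most $C^J$ and $(C/R)^J$, respectively.

The divided difference of $1/(t-\tau)$ is $(-1)^{J-1}/\omega(\tau)$, where $\omega(\tau)=\prod_j(t_j-\tau)$. Two consistent problems with $\tilde\tau\le\tau$ have the same values $v(t_j)$, and therefore

$$\frac1{\omega(\tau)}-\frac1{\omega(\tilde\tau)}\le C^J\big(\mu^{-1}+R^{-J}\big).$$

Multiply by $\omega(\tilde\tau)\le(8R)^J2^{-J^2/2}$. The left side becomes

$$\prod_{j=1}^J\Big(1+\frac{\tau-\tilde\tau}{t_j-\tau}\Big)-1\ge\frac{\tau-\tilde\tau}{4R}.$$

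Since $4R\le1$, the result follows. □

Accurate brackets on all test lines determine the barrier minimizer to second order.

**Lemma 4.3.8** *Suppose that every test line of a stage at scale $h$ has a bracket of length at most $h^3$. After $n+1$ further evaluations, any two consistent problems satisfy $\|x_\mu^*-\tilde x_\mu^*\|\le C_2h^2$.*

**Proof** By (5) and (6), the zero set of $g_i$ in $Q$, for $i\le q$, is a graph $x_i=\gamma_i$ over the other coordinates. Here $|\gamma_i|\le2R$, and implicit differentiation gives $\|\gamma_i\|_3\le C$. Put $G_i=x_i-\gamma_i$. Then $g_i=H_iG_i$, where

$$H_i(x)=\int_0^1\partial_ig_i\big(x-sG_i(x)e_i\big)\,ds$$

lies in $[1/2,2]$ and has a bounded, uniformly Lipschitz gradient.

For two consistent problems, $|\gamma_i-\tilde\gamma_i|\le h^3$ on the grid $\{3R,4R,5R\}^{n-1}$. The quadratic Taylor polynomial of $\gamma_i-\tilde\gamma_i$ at the origin approximates it within $O(h^3)$, and its gradient within $O(h^2)$. A quadratic is determined by its values on this grid. Scaling by $R$ and using the equivalence of norms on quadratics, we get

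$$|G_i-\tilde G_i|\le Ch^3,\qquad\|\nabla G_i-\nabla\tilde G_i\|\le Ch^2\quad\text{on }Q. \tag{7}$$

Next write

$$F_B=\Phi-\mu\sum_{i\le q}\frac{\nabla G_i}{G_i},\qquad\Phi=\nabla f-\mu\sum_{i\le q}\frac{\nabla H_i}{H_i}-\mu\sum_{i>q}\frac{\nabla g_i}{g_i}.$$

Evaluate at the $n+1$ points $3Re$ and $3Re+Re_j$, $1\le j\le n$. At these points $G_i,\tilde G_i\ge R$ and $F_B=\tilde F_B$, so (7) gives $\Phi-\tilde\Phi=O(\mu h)$. On $Q$, each of $\Phi$ and $\tilde\Phi$ is within $O(h^2+\mu h)$ of an affine map. Since $\mu\le h$, affine interpolation yields

$$\|\Phi-\tilde\Phi\|\le Ch^2\quad\text{on }Q. \tag{8}$$

Finally, let $x=\tilde x_\mu^*\in Q$. For $i\le q$, the numbers $\zeta_i=\mu/\tilde G_i(x)=\tilde H_i(x)(\tilde z_\mu^*)_i$ are bounded. Define $z_i=\zeta_i/H_i(x)$ for $i\le q$, and $z_i=\mu/g_i(x)$ for $i>q$. By (7), $z_ig_i(x)=\zeta_iG_i(x)=\mu+O(h^3)$ for $i\le q$. Using this with (7) and (8), we find at $x$ that

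$$\nabla_x\ell(x,z)=\Phi-\sum_{i\le q}\zeta_i\nabla G_i+O(h^3)=\tilde\Phi-\sum_{i\le q}\zeta_i\nabla\tilde G_i+O(h^2)=O(h^2).$$

The last equality holds because $\tilde F_B(x)=0$. Thus $F_P(x,z)=O(h^2)$, and Lemma 4.1.1(ii) completes the proof. □

We can now count the evaluations.

**Lemma 4.3.9** *There is $\hat r>0$ such that, for $\mu\le r\le\hat r$,*

$$N_{\mathcal C_k}(r,\mu)\le C\Lambda,\qquad N_{\mathcal C_\omega}(r,\mu)\le C\sqrt\Lambda,\qquad N_{\mathcal P_k}(r,\mu)\le C\log\Lambda.$$

*Moreover, $N_{\mathcal C_k}(\mu^{1/k},\mu)\le C\log\Lambda$, and $N_{\mathcal C_k}(\mu^\sigma,\mu)\le C$ for fixed $\sigma\in(1/k,1]$.*

**Proof** After applying Lemma 4.3.5, run stages at the scales $h_0=r$ and $h_{j+1}=\max\{h_j^{3/2},\mu\}$. The first center is $x^0$. In each stage, shrink all brackets to length $h_j^3$ and apply Lemma 4.3.8. Take the barrier minimizer of any consistent problem as the next center. This is valid because $C_2h_j^2\le h_j^{3/2}$ for small $\hat r$. Stop after the first stage at scale $\mu$ and output the new center. Its error is at most $C_2\mu^2\le K\mu$.

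The numbers $\lambda_j=\log(1/h_j)$ grow by the factor $3/2$ until they are capped at $\Lambda$. There are thus $O(\log\Lambda)$ stages, and only $O(1)$ stages when $r=\mu^\sigma$ with $\sigma$ fixed. Each stage has a bounded number of test lines, so it remains to count the evaluations on one line.

*The class $\mathcal C_k$, any $r$.* Bisection takes $O(\lambda_j)$ evaluations, and $\sum_j\lambda_j=O(\Lambda)$.

*The class $\mathcal P_k$.* Two applications of Lemma 4.3.6 give length $O(h_j^4)$, which is at most $h_j^3$. Each stage costs $O(1)$.

*The class $\mathcal C_\omega$.* For small $\hat r$ we have $\log(1/R)\ge\lambda_j/2$. Take $J=\lceil2\Lambda/\lambda_j+C\sqrt{\lambda_j}\,\rceil$ with $C$ large. Then $R^J\le\mu$, and Lemma 4.3.7 gives length at most $h_j^3$. Use this when $\lambda_j>\sqrt\Lambda$, and use bisection otherwise. The total is at most a constant times

$$\sum_{\lambda_j\le\sqrt\Lambda}\lambda_j+\sum_{\lambda_j>\sqrt\Lambda}\Big(\frac\Lambda{\lambda_j}+\sqrt{\lambda_j}\Big)=O(\sqrt\Lambda).$$

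*The class $\mathcal C_k$, $r=\mu^{1/k}$.* For a bracket of length $w$, put $\theta=w/\mu^{1/k}$. A bounded number of bisections gives $\theta\le1/(4C_1)$. Each application of Lemma 4.3.6 then replaces $\theta$ by at most $2C_1\theta^2$. After $O(\log\Lambda)$ applications, $w\le\mu^3\le h_j^3$.

*The class $\mathcal C_k$, $r=\mu^\sigma$, $\sigma>1/k$.* Each application of Lemma 4.3.6 multiplies the length by at most $C(\mu^\sigma+\mu^{k\sigma-1})$. A bounded number of applications gives $w\le\mu^3\le h_j^3$. □

The lower and upper bounds combine into the two main results.

**Theorem 4.1** *Fix $k\ge3$ and $\sigma>0$. For the class $\mathcal C_k$ of Section 2.3 and the cost defined in Section 3, as $\mu\to0$,*

$$N_{\mathcal C_k}(\mu^\sigma,\mu)=\begin{cases}\Theta\big(\log(1/\mu)\big),&\sigma<1/k,\\[2pt] \Theta\big(\log\log(1/\mu)\big),&\sigma=1/k,\\[2pt] O(1),&\sigma>1/k.\end{cases}$$

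**Proof** For $\sigma\le1$, combine Lemmas 4.2.3(i), 4.2.4, and 4.3.9. For $\sigma>1$, the starting point already lies in the target ball. □

**Theorem 4.2** *Fix $k\ge3$. For the classes of Section 2.3 and the cost defined in Section 3, there is $\hat r>0$ such that, for each fixed $r\in(0,\hat r]$, as $\mu\to0$,*

$$N_{\mathcal C_k}(r,\mu)=\Theta\big(\log(1/\mu)\big),\qquad N_{\mathcal C_\omega}(r,\mu)=\Theta\big(\sqrt{\log(1/\mu)}\big),$$

$$N_{\mathcal P_k}(r,\mu)=O\big(\log\log(1/\mu)\big).$$

**Proof** The lower bounds are Lemma 4.2.3, and the upper bounds are Lemma 4.3.9. □

### 4.4 Perturbed System

For a fair comparison, the perturbed system should also be given only a primal starting point. The following is a direct consequence of the analysis in [11, Theorem 4.2].

**Theorem 4.3** *For each class of Section 2.3 there is $\hat r>0$ with the following property. If $\mu\le r\le\hat r$ and $x^0\in B(x_\mu^*,r)$, then a point of $B(x_\mu^*,K\mu)$ can be found with*

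$$O\Big(1+\log\frac{\Lambda}{\log(1/r)}\Big)$$

*evaluations of $F_P$ and $F_P'$.*

**Proof** One evaluation determines the affine map $z\mapsto F_P(x^0,z)$. Let $z^0$ minimize its norm. Then $\|F_P(x^0,z^0)\|\le\|F_P(x^0,z_\mu^*)\|\le Cr$. By Lemma 4.1.1(ii), $(x^0,z^0)$ is within $Cr$ of $(x_\mu^*,z_\mu^*)$.

Apply Newton's method to (3) from this point. On the ball $W$ from the proof of Lemma 4.1.1, the errors satisfy $\varepsilon_{j+1}\le C\varepsilon_j^2$. For small $\hat r$, this gives $C\varepsilon_j\le(\sqrt r)^{2^j}$, and the bound follows. □

## 5 An Example and the Limits of the Model

Take as base problem the minimization of $x+x^2/2$ subject to $x\ge0$, on $\Omega=(-1,1)$. The hard problems of Section 4.2 are then

$$\text{minimize } x+\tfrac12x^2+\phi(x)\quad\text{subject to } x\ge t,$$

with $|\phi''|$ as small as we please. All our lower bounds therefore hold already for strongly convex problems with one variable and one linear constraint.

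This setting also shows where the exponent $1/3$ comes from. Let the objective $f$ be three times differentiable with $|f'''|\le L$, and let $w=x-t>0$. Then

$$F_B''(x)=f'''(x)-2\mu/w^3.$$

When $w^3$ is much larger than $\mu/L$, the barrier term is smaller than the uncertainty in $f'''$. When $w^3\le\mu/L$, it dominates, and the estimate

$$\hat t=x-\Big(\frac{-2\mu}{F_B''(x)}\Big)^{1/3}\quad\text{satisfies}\quad|\hat t-t|\le\frac{Lw^4}{2\mu}.$$

This follows from $|(1-a)^{-1/3}-1|\le|a|$ for $|a|\le1/2$. Lemma 4.3.6 obtains the same effect from values of $F_B$ alone, and in the presence of other constraints.

The results depend on what an evaluation reveals. If the signs of the constraints are withheld, as for a solver that sees only formula (2), the lower bound becomes much larger. The $N$ numbers $s_j$ in the proof of Lemma 4.2.3 leave a gap of length $c_0r/(N+1)$ in $I_0$. The same construction then gives $N+1\ge cr\mu^{-1/k}$ on $\mathcal C_k$.

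On the other hand, the lower bounds do not apply to methods that evaluate $f$ and $g$ separately. Nor do they apply to methods that evaluate $F_B$ for two values of $\mu$, since such a method can recover $\nabla f$. Like the comparison in [11], ours concerns one system with one fixed parameter. The bounds are worst-case, and the hard problem depends on $\mu$ and on the method.

## 6 Conclusions

In the evaluation model studied here, the disadvantage of the barrier system found in [11] has two sources. For data with $k$ bounded derivatives, the loss at radii $\mu^\sigma$ with $1/k<\sigma<1$ is due to Newton's method, and a bounded number of evaluations removes it. At radius $\mu^{1/k}$ and beyond, the loss is due to the system itself, because the objective can conceal the barrier term.

From a small fixed ball, no deterministic method on the barrier system matches the worst-case order of Newton's method on the perturbed system, even for analytic data. For polynomial objectives of bounded degree, both systems admit an $O(\log\log(1/\mu))$ bound. The constants in our upper bounds grow at least exponentially with $n$, and we have not determined their best dependence on the dimension.
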